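# THE MEAN WASSERSTEIN DISTANCE BETWEEN THE EMPIRICAL AND THE TRUE DISTRIBUTIONS, AND THE ZEROS OF THE ZETA FUNCTION

Claude

*Autonomous unpublished manuscript*

Let $F$ be a symmetric integrable distribution on the line and let $F_n$ be the empirical cdf of an i.i.d. sample from $F$. We ask whether the expected $L_1$-Wasserstein distances between $F_n$ and $F$, $n=1,2,\dots$, determine $F$. They do not: a law attracted to a stable law and a law attracted to none can have the same expected distance for every $n$. Among symmetric laws with finite $p$th moment, the ambiguity is infinite dimensional if $p=1$ or $1\le p<2/(3-2\Theta)$, and finite dimensional if $p>2/(3-2\Theta)$. Here $\Theta$ is the upper limit of the real parts of the nontrivial zeros of the Riemann zeta function. We also show that regular variation of the expected distances characterizes the symmetric laws attracted to an $\alpha$-stable law exactly when $\alpha\in(1,2)$ lies outside a certain countably infinite set.

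*AMS 2020 subject classifications.* Primary 60E10, 62E10; secondary 11M26, 40E05, 47B35.

*Key words and phrases.* Wasserstein distance, empirical distribution, characterization problems, domains of attraction, zeta function, Wiener–Hopf operators.

## 1. Introduction.

Let $X,X_i$, $i\in\mathbb N$, be i.i.d. integrable random variables with cdf $F$ and quantile function $Q$, and let $F_n$ be the empirical cdf of $X_1,\dots,X_n$. The $L_1$-Wasserstein distance between $F_n$ and $F$ is $d_1(F_n,F)=\int|F_n(x)-F(x)|\,dx$. We call the numbers

$$a_n(F):=n\,\mathbb E\,d_1(F_n,F),\qquad n\in\mathbb N,\tag{1.1}$$

the *means* of $F$. They measure the risk of $F_n$ as an estimator, and they serve as centering constants in the central limit theorems of del Barrio, Giné and Matrán (1999) (hereafter BGM). This article concerns the inverse problem: how much of $F$ can be recovered from its means?

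The means depend on $F$ only through the function $Q(1-t)-Q(t)$. The question should therefore be put for symmetric laws, by which we always mean symmetric about zero. For these one might expect uniqueness. The expected order statistics determine an integrable law [Hoeffding (1953)], and the two-sample analogues of (1.1) determine a symmetric one (Remark 2.1). The corresponding question for $\mathbb E|X_1+\dots+X_n|$ was studied by Braverman, Mallows and Shepp (1995); see Lara Benitez (2026) for its history and for counterexamples. We have not found the question for (1.1) in the literature, where the results lead from $F$ to its means. To state them, let $N$ be a standard Poisson process and put

$$m(x):=\mathbb E|N(x)-x|,\qquad M(s):=\int_0^\infty m(x)x^{-s-1}\,dx,\quad \tfrac12<\operatorname{Re}s<1.\tag{1.2}$$

We write $DA_\alpha$ for the laws attracted to some $\alpha$-stable law, and $\asymp$ for two-sided bounds with positive constants.

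**THEOREM 1.1.** (a) [Bobkov and Ledoux (2019)] *With universal constants,*
$$a_n(F)\asymp\int\min\Big\{nF(1-F),\sqrt{nF(1-F)}\Big\}\,dx.$$

(b) [BGM, Theorem 2.4(b)] *If $F\in DA_\alpha$, $1<\alpha<2$, then*
$$a_n(F)\sim\alpha^{-1}M(1/\alpha)\,\big(Q(1-1/n)-Q(1/n)\big).$$
*In particular, $a_n(F)$ is regularly varying with index $1/\alpha$.*

The constant $M(1/\alpha)$ is the expectation of the Poisson integral in the limit law of BGM. It turns out that the inverse problem is governed by the complex zeros of $M$.

For $p\ge1$, consider the differences $Q_F-Q_G$ of the quantile functions of two symmetric laws with finite $p$th moments and the same means. They form a vector space, whose dimension we denote by $\Delta(p)$. Let $\mathcal N(p)$ and $\bar{\mathcal N}(p)$ count, with multiplicity, the zeros of $M$ in $1/2<\operatorname{Re}s<1/p$ and (for $p>1$) in $1/2<\operatorname{Re}s\le1/p$. Finally, with $\rho$ running over the nontrivial zeros of the Riemann zeta function, set

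$$\Theta:=\limsup_{|\rho|\to\infty}\operatorname{Re}\rho\in[\tfrac12,1],\qquad p_*:=\frac2{3-2\Theta}\in[1,2].\tag{1.3}$$

Our results are the following.

1. There are $\alpha>1$, arbitrarily close to 1, and symmetric laws $F$ and $G$ with bounded densities, such that $a_n(F)=a_n(G)$ for every $n$, $F\in DA_\alpha$, and $G$ is in no domain of attraction (Theorem 6.3).

2. We have $\Delta(1)=\infty$, and $\Delta(p)\to\infty$ as $p\downarrow1$. Moreover, $\Delta(p)=\infty$ for $1\le p<p_*$ and $\Delta(p)<\infty$ for $p>p_*$ (Theorems 6.2 and 7.1). Thus $\Delta(p)$ is finite for all $p>1$ if and only if $\Theta=1/2$.

3. Suppose that $p>2$, or that $p>1$ and the Riemann hypothesis holds. Then $\mathcal N(p)-K\le\Delta(p)\le\bar{\mathcal N}(p)+K$ for an absolute constant $K$. Also, among symmetric laws with finite $p$th moment, every discrete one is determined by its means (Theorems 6.2 and 7.1, Corollary 7.2).

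4. For symmetric laws, regular variation of the means with index $1/\alpha$ implies $F\in DA_\alpha$ if and only if $\alpha\in(1,2)$ lies outside an exceptional set. This set is countably infinite and accumulates at 1 (Theorem 4.1).

We do not compute $K$, and we do not decide whether $\Delta(p)=0$ for large $p$. The zero-free half-plane announced by OpenAI (2026) gives $p_*\le8/5$, and the proof of the Riemann hypothesis presented in the preprint arXiv:2612.09198 gives $p_*=1$. We rely on neither, and state the Riemann hypothesis as an assumption where it is needed.

The zeta function appears because $m$ has a corner at each positive integer. In Section 2 we show that $M(s)$ is, up to a rational factor, a perturbation of $\zeta(s-1/2)$. The critical line thus falls on $\operatorname{Re}s=1$, which corresponds to the boundary $\alpha=1$ of integrability. In Section 3 we prove that the perturbed function has infinitely many zeros on the integrable side of this line. The roots of $\zeta(s)=a$ behave similarly [Levinson (1975), Selberg (1992)]. Section 4 is then an application of Wiener's Tauberian method; compare Bingham, Goldie and Teugels (1987), Chapter 4, and Jacobsen, Mikosch, Rosiński and Samorodnitsky (2009).

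Equality of the means for every $n$ requires more. In Section 5 we construct a Fredholm operator that carries the integer dilates of one elementary function to normalized binomial mean deviations. Möbius inversion for dilation systems is classical [see Hedenmalm, Lindqvist and Seip (1997)]. Lemma 5.3 is a statement of Nyman–Beurling type, and the damping in its proof is borrowed from Báez-Duarte (2003). Sections 6 and 7 draw the consequences.

## 2. The means and their Mellin transform.

Put $I=(0,1/2]$. Let $\nu_F$ be the image of Lebesgue measure on $\{x:0<F(x)<1\}$ under $x\mapsto F(x)\wedge(1-F(x))$. Then $R_F(t):=\nu_F[t,1/2]$ equals $Q(1-t)-Q(t)$ for all but countably many $t\in I$. By Fubini's theorem,

$$a_n(F)=\int_I\beta_n\,d\nu_F,\qquad\beta_n(t):=\mathbb E|\mathrm{Bin}(n,t)-nt|.\tag{2.1}$$

If $F$ is symmetric, $2|X|$ has the law of $R_F(U)$ with $U$ uniform on $I$. Hence $F\mapsto\nu_F$ is a bijection from the symmetric laws with finite $p$th moment to the positive measures $\nu$ on $I$ with $\nu[\,\cdot\,,1/2]\in L_p(I)$. By the Jordan decomposition, $\Delta(p)$ is the dimension of

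$$\mathcal K_p:=\Big\{\nu\text{ signed Radon on }I:\ |\nu|[\,\cdot\,,\tfrac12]\in L_p(I),\ \int\beta_n\,d\nu=0\text{ for all }n\Big\}.$$

**REMARK 2.1.** If $F$ is replaced in $d_1(F_n,F)$ by an independent copy of $F_n$, then $\beta_n(t)$ is replaced by
$$\frac1\pi\int_{\mathbb R}\big(1-[1-2t(1-t)(1-\cos y)]^n\big)y^{-2}\,dy.$$
This is a polynomial in $t(1-t)$ of exact degree $n$ with no constant term. So the two-sample means determine $\nu_F$, by the Weierstrass theorem.

**LEMMA 2.1.** *For $n\ge1$ and $0<t<1$, $\ \beta_n(t)=m(nt)\,m(n-nt)/m(n)$.*

PROOF. The classical mean deviation formulas [see Diaconis and Zabell (1991)] are
$$m(x)=\frac{2e^{-x}x^{j+1}}{j!}\quad(j\le x\le j+1),\qquad\beta_n(t)=\frac{2\,n!\,t^{j+1}(1-t)^{n-j}}{j!\,(n-j-1)!}\quad(j\le nt\le j+1).$$
If $j\le nt\le j+1$, then $n-j-1\le n-nt\le n-j$. Substitution gives the result. □

Let $\{x\}$ denote the fractional part, and put $B_1(x)=\{x\}-1/2$, $B_2(x)=\{x\}^2-\{x\}+1/6$ and $h(x):=\sqrt{\pi/(2x)}\,m(x)$. The function $h$ is continuous and $xh'=-B_1h$. Stirling's formula gives $0<1-h(j)<1/(12j)$ for $j\in\mathbb N$. Therefore $\log h(x)=\int_x^\infty B_1(y)\,dy/y=-B_2(x)/(2x)+O(x^{-2})$, and

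$$h(x)=1-\frac{B_2(x)}{2x}+\omega(x),\qquad|\omega(x)|+|\omega'(x)|\le Cx^{-2}\quad(x\ge\tfrac12).\tag{2.2}$$

For the derivative, note that $\omega'=B_1(1-h)/x-B_2/(2x^2)$. In particular $h(x)\asymp\min(\sqrt x,1)$, and Lemma 2.1 yields

$$\beta_n(t)\asymp\min(nt,\sqrt{nt})\ \text{ on }I,\qquad\beta_{\lfloor ny\rfloor}(x/n)\to m(xy),\tag{2.3}$$

the limit being locally uniform in $x$ for each $y>0$. Lemma 2.1 also gives

$$\beta_n(t)=\frac{\sqrt{2n/\pi}}{h(n)}\sqrt{\frac t{1-t}}\;\varphi_n(t),\qquad\varphi_n(t):=(1-t)h(nt)h(n-nt).\tag{2.4}$$

Since $B_2(n-nt)=B_2(nt)$, we obtain from (2.2) the identity

$$\varphi_n(t)=h(nt)-t\,h_1(nt)+r_n(t),\qquad t\in I,\tag{2.5}$$

where
$$h_1(x):=h(x)\Big(1+\frac{B_2(x)}{2x}\Big),\qquad r_n(t):=(1-t)h(nt)\,\omega(n-nt).$$
Here $h_1(x)=1+O(x^{-2})$ at infinity, and $h_1(x)=c_0x^{-1/2}+O(x^{1/2})$ at zero, with $c_0=\sqrt{2\pi}/12$. On $I$,

$$|r_n(t)|\le Cn^{-2}h(nt),\qquad|t\,r_n'(t)|\le C(n^{-2}+tn^{-1})h(nt).\tag{2.6}$$

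We shall compare $h$ with

$$b(x):=\frac{1/6-B_2(x)}{2x}=\sum_{q\ge1}\frac{c(qx)}q,\qquad c(x):=\frac{1-\cos2\pi x}{2\pi^2x}.\tag{2.7}$$

The series comes from the Fourier series of $B_2$.

From now on $w=\sigma+i\tau$, and the *transform* of a function $f$ is $\int_0^\infty f(x)x^{-w-1}dx$. Each of the functions $f=h,h_1,b,c$ agrees on $(0,1]$ with a series $\sum_{j\ge-1}f_jx^{j/2}$ that converges for all $x>0$, and each is $f(\infty)+O(1/x)$ at infinity. For $\sigma>-1$ define the meromorphic function

$$\hat f(w):=\sum_{j\ge-1}\frac{f_j}{j/2-w}+\frac{f(\infty)}w+\int_1^\infty\big(f(x)-f(\infty)\big)x^{-w-1}\,dx.$$

It is the transform of

- $f-f(\infty)$ for $-1<\sigma<-1/2$;
- $f-f(\infty)-f_{-1}x^{-1/2}$ for $-1/2<\sigma<0$;
- $f-f_0-f_{-1}x^{-1/2}$ for $0<\sigma<1/2$.

Consequently, for $|\sigma|<1/2$,

$$(n^w-1)\hat f(w)\ \text{ is the transform of }\ f(nx)-f(x)-f_{-1}(n^{-1/2}-1)x^{-1/2}.\tag{2.8}$$

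Recall that $\zeta(w)=-w\int_0^\infty B_1(x)x^{-w-1}dx$ for $-1<\sigma<0$ [Titchmarsh (1986), Section 2.1]. Since $(xb)'=-B_1$, this formula, (2.7) and analytic continuation give

$$\hat b(w)=\frac{\zeta(w)}{w(w+1)}=\zeta(1-w)\,\hat c(w).\tag{2.9}$$

Define
$$D(w):=w(w+1)\hat h(w),\qquad D_1(w):=w(w+1)\hat h_1(w).$$
Both are analytic for $|\sigma|<1/2$ and have only real poles. Since $M(s)=\sqrt{2/\pi}\,\hat h(s-1/2)$, *the zeros of $M$ are the points $w+1/2$ with $D(w)=0$ and $0<\sigma<1/2$.*

**LEMMA 2.2.** (a) *For $-3/4\le\sigma\le2$ and $|\tau|\ge2$,*
$$|D(w)-\zeta(w)|+|D_1(w)|\le C|\tau|^{\max(-\sigma,0)}\log|\tau|.$$

(b) *For fixed $\sigma\ge1$ and all large $|\tau|$, $\ 1/50<|D(w)-\zeta(w)|<1$.*

PROOF. Let $f$ be $h-b$ or $h_1$, and let $g=xf'$. In the first case $g=B_1(1-h)+b$, and in the second $g=-hB_2(1+B_1)/(2x)$. In both cases $|g(x)|$ and the variation of $g$ on $[x,x+1]$ are $O(1/x)$ for $x\ge1$. Integrate by parts twice, the second time only up to a noninteger $Y>1$. This gives

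$$w^2\hat f(w)=\sum_j\frac{(j/2)^2f_j}{j/2-w}+\int_{[1,Y]}x^{-w}\,dg(x)-g(Y)Y^{-w}+w\int_Y^\infty g(x)x^{-w-1}dx.$$

The sum is $O(1/|\tau|)$, the next term is $O(\sum_{j\le Y}j^{-1-\sigma})$, and the last two are $O(|\tau|Y^{-1-\sigma})$. Taking $Y\asymp|\tau|$ proves (a).

For (b), take $f=h-b$ and let $Y\to\infty$. The measure $dg$ has mass $-(1-h(j))$ at each integer $j\ge1$ and is otherwise absolutely continuous. By the Riemann–Lebesgue lemma,
$$D(w)-\zeta(w)=-\sum_{j\ge1}(1-h(j))j^{-w}+o(1).$$
The first term of the series is $1-\sqrt{2\pi}/e\in(0.077,0.078)$. The moduli of the others add up to less than $(\zeta(2)-1)/12<0.054$. □

## 3. The zeros of the Mellin transform.

We use three standard facts [Titchmarsh (1986), Chapters II–V and IX].

(Z1) $\zeta(w)=\chi(w)\zeta(1-w)$, where $|\chi|=1$ on $\sigma=1/2$. In any vertical strip, for $|\tau|\ge2$, we have $|\chi(w)|\asymp|\tau|^{1/2-\sigma}$, and $\zeta$ has polynomial growth.

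(Z2) $1/\zeta(w)=O(\log^7|\tau|)$ for $\sigma\ge1$, $|\tau|\ge2$.

(Z3) For each $\sigma_0>1/2$ there is $\eta>0$ such that $\zeta$ has $O(T^{1-\eta})$ zeros with $\sigma>\sigma_0$ and $0<\tau<T$.

Put $D^*(w):=\chi(w)D(1-w)$. Lemma 2.2(a) and (Z1) give

$$|D^*(w)-\zeta(w)|\le C|\tau|^{1/2-\min(\sigma,1)}\log|\tau|,\qquad0\le\sigma\le\tfrac74,\ |\tau|\ge2.\tag{3.1}$$

All these functions are real on the real axis, so it is enough to consider $\tau>0$. The next lemma is a local form of Littlewood's deduction of the Lindelöf hypothesis from the Riemann hypothesis.

**LEMMA 3.1.** *Let $1/2<\sigma_0<\sigma_1<1$, let $\varepsilon>0$, and let $T$ be large enough in terms of these. Suppose that one of $\zeta$, $D^*$ has no zeros in $\{\sigma_0<\sigma<7/4,\ |\tau-T|<1\}$. Then both $|\zeta|$ and $|D^*|$ lie between $T^{-\varepsilon}$ and $T^\varepsilon$ on the segment $[\sigma_1,3/2]+iT$.*

PROOF. Let $f$ be the zero-free function, and let $T\to\infty$. The functions $\log|f(\cdot+iT)|/\log T$ are harmonic and uniformly bounded above on a fixed rectangle. By (3.1) and the Euler product, they tend to zero where $\sigma>5/4$. By Harnack's inequality they form a normal family. Every limit vanishes on an open set, hence identically. So $|f|=T^{o(1)}$ on the segment, and (3.1) transfers this to the other function. □

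**PROPOSITION 3.2.** (a) *$D$ has finitely many zeros in $-3/4\le\sigma\le0$.*

(b) *Let $-1/2<\theta<1-\Theta$. As $|\tau|\to\infty$, $|\zeta(1-w)|=|\tau|^{o(1)}$ uniformly in $\sigma\le\theta$. Moreover, $D/\zeta\to1$ and $D_1/\zeta\to0$ uniformly in $-1/2\le\sigma\le\theta$. In particular, $D$ has finitely many zeros in this strip.*

(c) *If $1-\Theta<\theta<1/2$, then $D$ has infinitely many zeros in $0<\sigma<\theta$.*

(d) *For every $\delta\in(0,1/2)$, $D$ has a zero in $1/2-\delta<\sigma<1/2$.*

PROOF. Part (a) follows from (3.1) and (Z2).

The first assertion of (b) follows from the Euler product when $\theta<0$. Otherwise use in addition Lemma 3.1, with $\Theta<\sigma_0<\sigma_1<1-\theta$. Then $|\zeta(w)|=|\tau|^{1/2-\sigma+o(1)}$ in the strip, and Lemma 2.2(a) gives the rest, because $\theta<1/2$.

If (c) failed, then by (a) the function $D^*$ would have no zeros of large height in $1-\theta<\sigma<7/4$. Take $\sigma_0=1-\theta<\sigma_1<\Theta$ in Lemma 3.1. It shows that $\zeta$ has no zeros of large height with $\sigma\ge\sigma_1$, contrary to (1.3).

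To prove (d), suppose that there is no such zero, and put $H=D/D^*$. Then $|H|=1$ on $\sigma=1/2$, so any singularities of $H$ on that line are removable. By Lemma 2.2(b) and (3.1), there is $L\ge1$ such that $|H|\le L$ on $\sigma=3/2$ at large heights. We shall find a point between these two lines where $|H|$ is too large.

Fix $\varepsilon>0$. Choose $\sigma_2\in(1,3/2)$ with $\prod_{q\text{ prime}}(1+q^{-\sigma_2})^{-1}<\varepsilon$. By the Kronecker–Weyl theorem, the set of $T$ with $|\zeta(\sigma_2+iT)|<\varepsilon$ has positive lower density. By (Z3), it contains arbitrarily large $T$ for which $\zeta$ has no zeros with $\sigma>1/2+\delta/3$ and $|\tau-T|<\log T+2$. Take such a $T$. Our assumption and Lemma 3.1, with $\sigma_1=1/2+2\delta/3$, show that $D^*\ne0$ for $1/2<\sigma\le3/2$ and $|\tau-T|\le\log T+1$. Thus $H$ is analytic on the closure of this rectangle.

Next we choose horizontal sides. Let $T'=T\pm(\log T+1/2)$. On $\{0<\sigma<7/4,\ |\tau-T'|<1\}$ we have $|D^*|\le T^C$, while $|D^*(3/2+iT')|$ is bounded below. Map this rectangle conformally onto a disc, and apply Jensen's formula and Harnack's inequality. We obtain $O(\log T)$ zeros $z_j$ such that
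$$\log|D^*(w)|\ge\sum_j\log|w-z_j|-C\log T\qquad(\tfrac12\le\sigma\le\tfrac32,\ |\tau-T'|\le\tfrac12).$$
The average of $\log|\tau-\operatorname{Im}z_j|$ over a unit interval exceeds $-2$. Hence there is a height within $1/2$ of $T'$ at which $|H|\le T^{C'}$ for all $\sigma\in[1/2,3/2]$.

Let $w_2=\sigma_2+iT$. Apply the maximum principle to $H(w)\exp((w-w_2)^2)$ on the rectangle between the two chosen heights. The modulus is at most $eL$ on the vertical sides, and at most $T^{C'}\exp(1-\log^2T)$ on the horizontal ones. So $|H(w_2)|\le eL$ for large $T$. On the other hand, Lemma 2.2(b) and (3.1) give $|H(w_2)|\ge(1/50-\varepsilon)/(2\varepsilon)$. This is a contradiction for small $\varepsilon$. □

## 4. Recovering the domain of attraction from the means.

Define
$$\mathcal A:=\{\alpha\in(1,2):\ M(1/\alpha+i\tau)=0\text{ for some }\tau\in\mathbb R\}.$$

**THEOREM 4.1.** *The set $\mathcal A$ is countably infinite and accumulates at 1. It has finitely many points in $[p,2)$ for each $p>p_*$. Let $1<\alpha<2$ and $\gamma=1/\alpha$.*

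(a) *If $\alpha\notin\mathcal A$, $F$ is integrable and $a_n(F)$ is regularly varying with index $\gamma$, then $R_F(1/n)\sim a_n(F)/(\gamma M(\gamma))$. If $F$ is also symmetric, then $F\in DA_\alpha$.*

(b) *If $\alpha\in\mathcal A$, there is a symmetric law $F$, in no domain of attraction, with $a_n(F)\sim2M(\gamma)n^\gamma$.*

PROOF. The assertions about $\mathcal A$ follow from Proposition 3.2(b) and (d).

(a) Write $a_n=a_n(F)$, and let $\nu_n$ be the image of $\nu_F/a_n$ under $t\mapsto nt$. By (2.3), $R_F(1/j)\le Ca_j$. Choose $\varepsilon>0$ with $1/2<\gamma\pm\varepsilon<1$. Potter's bounds give
$$\nu_n[x,\infty)\le C(x^{-\gamma-\varepsilon}+x^{-\gamma+\varepsilon}),\qquad x>0.$$
So $(\nu_n)$ is vaguely relatively compact on $(0,\infty)$ and integrates $\min(x,\sqrt x)$ uniformly. By (2.3), every subsequential limit $\nu$ satisfies
$$\int m(xy)\,d\nu(x)=\lim_n\frac{a_{\lfloor ny\rfloor}}{a_n}=y^\gamma,\qquad y>0.$$
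In particular $\nu[x,\infty)\le Cx^{-\gamma}$.

The measure $d\eta=x^\gamma d\nu-dx/(M(\gamma)x)$ therefore has uniformly bounded variation on the intervals $[x,2x]$. It annihilates all dilates of $m(x)x^{-\gamma}$. For $\psi\in C_c(0,\infty)$, the bounded continuous function $y\mapsto\int\psi(x/y)\,d\eta(x)$ is then orthogonal to these dilates with respect to $dy/y$. Since $M(\gamma+i\tau)$ never vanishes, Wiener's theorem shows that the dilates span a dense subspace of $L_1(dy/y)$. Hence $\eta=0$. It follows that $\nu_n[1,\infty)\to1/(\gamma M(\gamma))$.

For symmetric $F$, regular variation of $R_F$ with index $-\gamma$ is equivalent to that of $\Pr\{|X|>x\}$ with index $-\alpha$, and so to $F\in DA_\alpha$.

(b) Let $M(\gamma+i\tau)=0$; necessarily $\tau\ne0$. Take $d\nu_F=t^{-1-\gamma}(2+\cos(\tau\log t))\,dt$. By (2.3) and dominated convergence,
$$n^{-\gamma}a_n(F)=2M(\gamma)+\operatorname{Re}\big(n^{i\tau}M(\gamma+i\tau)\big)+o(1)\to2M(\gamma).$$
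However,

$$t^\gamma R_F(t)=\frac2\gamma+\operatorname{Re}\frac{t^{-i\tau}}{\gamma+i\tau}+o(1),\qquad t\to0.\tag{4.1}$$

So the tails of $F$ are of exact order $x^{-\alpha}$ but are not regularly varying. This excludes every domain of attraction. □

## 5. Laws with the same means I: a Fredholm operator.

Call $\theta$ *admissible* if $-1/4<\theta<1-\Theta$, $\theta\ne0$, and neither $D$ nor $\zeta$ vanishes on the line $\sigma=\theta$. Only countably many points of the interval are excluded. Throughout this section $\theta$ is admissible.

For $0\le k\le1$, let $\mathcal H^k$ be the space of complex functions $f$ on $(0,\infty)$ such that $u\mapsto e^{-\theta u}f(e^u)$ belongs to the Sobolev space $H^k(\mathbb R)$. The Fourier transform of this function is the transform of $f$ on $\sigma=\theta$. For a bounded function $\kappa$ on that line, let $[\kappa]$ be the operator that multiplies transforms by $\kappa$. Its norm on $\mathcal H^k$ is at most $\sup|\kappa|$.

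Let $\mathbf J$ be restriction to $I$, and let $\mathcal X^k=\mathbf J\mathcal H^k$ with the quotient norm. Thus $\mathcal X^0=L_2(I,t^{-2\theta-1}dt)$, and $f\in\mathcal X^1$ if and only if $f,tf'\in\mathcal X^0$. The intermediate spaces are obtained by interpolation. For $f$ on $I$, let $g_f$ be the even 1-periodic function equal to $tf(t)$ on $I$, and put $\mathbf Pf(t)=g_f(t)/t$ for $t>0$. Then $\mathbf{JP}=1$.

**LEMMA 5.1.** *Let $0\le k\le2/3$.*

(a) *The map $f\mapsto g_f$ is bounded from $\mathcal X^k$ to $H^k(\mathbb R/\mathbb Z)$, and $\mathbf P$ is bounded from $\mathcal X^k$ to $\mathcal H^k$.*

(b) *If $\kappa$ is continuous and vanishes at infinity, then $t\,\mathbf J[\kappa]$ is compact on $\mathcal H^k$, and $\mathbf J[\kappa]$ is compact on $\ker\mathbf J$.*

PROOF. (a) The first claim is immediate for $k=0$ and $k=1$, because $t^{-2\theta-1}\ge1$ on $I$. The general case follows by interpolation.

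Take a smooth $\psi_0$ equal to 1 on $(0,1/4]$ and to 0 on $[1/3,\infty)$. Put $\psi_j(t)=\psi_0(2^{-j}t)-\psi_0(2^{1-j}t)$, so that $\mathbf Pf=\psi_0f+\sum_{j\ge1}\psi_jg_f/t$. Consider the map $g\mapsto\psi_jg/t$ from $H^k(\mathbb R/\mathbb Z)$ to $\mathcal H^k$. Its norm is $O(2^{-j(1+\theta)})$ for $k=0$ and $O(2^{-j\theta})$ for $k=1$, hence $O(2^{j(k-1-\theta)})$ in general. These norms are summable, since $k<3/4<1+\theta$.

(b) By uniform approximation of $\kappa$, we may assume that $[\kappa]$ is convolution with a $C_c^\infty$ function in the variable $u=\log t$. It is then smoothing. On $\ker\mathbf J$, the operator $\mathbf J[\kappa]$ produces functions supported in a fixed bounded $u$-interval, so Rellich's theorem applies. The factor $t=e^u$ makes $t\,\mathbf J[\kappa]$ a norm limit of operators of this kind. □

Put $b_n(t)=b(nt)$. The function $b_n-b_1$ is Lipschitz on $I$ and vanishes at zero, so it belongs to $\mathcal X^1$. Since $tb_n(t)$ is even and 1-periodic, $\mathbf{PJ}(b_n-b_1)=b_n-b_1$. We omit $\mathbf J$ in front of explicit functions.

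Write $g_f=\sum_{j\ge0}g_j\cos2\pi jt$, let $\mu$ be the Möbius function, and define
$$\xi_n(f):=-2\pi^2\sum_{d\mid n}\mu(d)d^{-2}g_{n/d}.$$
For $f=b_l$ and $j\ge1$, (2.7) gives $g_j=-l/(2\pi^2j^2)$ if $l\mid j$, and $g_j=0$ otherwise. Möbius inversion gives the first formula below. Lemma 5.1(a) and $\sum_dd^{k-2}<\infty$ give the second:

$$n\,\xi_n(b_l-b_1)=1_{\{n=l\}}-1_{\{n=1\}},\qquad\sum_nn^{2k}|\xi_n(f)|^2\le C\|f\|_{\mathcal X^k}^2.\tag{5.1}$$

**PROPOSITION 5.2.** *There are operators $\mathbf T$ and $\mathbf S$, bounded on both $\mathcal X^0$ and $\mathcal X^{2/3}$, such that $\mathbf{TS}-1$ and $\mathbf{ST}-1$ are compact on both spaces and*

$$\mathbf T(b_n-b_1)=\varphi_n-\varphi_1,\qquad n\in\mathbb N.\tag{5.2}$$

*In particular, $\mathbf T$ is Fredholm. It differs from $\mathbf J[D/\zeta]\mathbf P$ by a compact operator.*

PROOF. Let $k\in\{0,2/3\}$. The functional
$$\ell_0(f):=\int_0^\infty\mathbf Pf(t)\,t^{-1/2}dt\Big/\int_0^\infty b(t)\,t^{-1/2}dt$$
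is bounded on $\mathcal X^0$ by the Cauchy–Schwarz inequality, and $\ell_0(b_n-b_1)=n^{-1/2}-1$. Define
$$\mathbf Tf:=\mathbf J[D/\zeta]\mathbf Pf-t\,\mathbf J[D_1/\zeta]\mathbf Pf-c_0\ell_0(f)\sqrt t+\sum_n\xi_n(f)\,n\,r_n.$$

The second term is compact by Proposition 3.2(b) and Lemma 5.1(b). The third has rank one. For the fourth, put $\theta^+=\max(\theta,0)<1/2$. By (2.6), $\|nr_n\|_{\mathcal X^0}=O(n^{\theta^+-1})$ and $\|nr_n\|_{\mathcal X^1}=O(1)$. Interpolation gives $n^{-k}\|nr_n\|_{\mathcal X^k}=O(n^{\theta^+-1})$, which is square summable. By (5.1) the series converges in operator norm, so the fourth term is compact too.

Now take $f=b_n-b_1$. By (2.8) and (2.9), the first term of $\mathbf Tf$ is $h(nt)-h(t)$, and the next two add up to $-t(h_1(nt)-h_1(t))$. By (5.1), the last is $r_n-r_1$. So (2.5) gives (5.2).

Finally, put $\mathbf S=\mathbf J[\zeta/D]\mathbf P$. Both $D/\zeta$ and $\zeta/D$ are continuous on the line and tend to 1 at infinity. The operator $\mathbf{PJ}-1$ maps into $\ker\mathbf J$. Hence
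$$\mathbf J[D/\zeta]\mathbf{PS}-1=\mathbf J[D/\zeta-1](\mathbf{PJ}-1)[\zeta/D]\mathbf P,$$
which is compact by Lemma 5.1(b). The product in the other order is treated in the same way. □

**LEMMA 5.3.** *For $k\in\{0,2/3\}$, the closed span of $\{b_n-b_1\}$ has finite codimension in $\mathcal X^k$. It is all of $\mathcal X^k$ if $\theta<0$ or if the Riemann hypothesis holds.*

PROOF. First, the functions $c_n(t)=c(nt)$ span a dense subspace of $\mathcal X^k$. Indeed, the functions $f$ for which $g_f$ is smooth and vanishes near the integers are dense in $\mathcal X^1$, by truncation and mollification. For such $f$ we have $\mathbf Pf=-2\pi^2\sum_nng_nc_n$. This series converges in $\mathcal H^k$, because $c=\mathbf{PJ}c\in\mathcal H^k$ and $\|c_n\|=n^\theta\|c\|$.

Choose $\theta'\in(\theta,1-\Theta)$, negative if $\theta$ is. Consider the finite sums $\Pi(w)=\sum\pi_nn^w$ for which $\Pi(w)/\zeta(1-w)$ has no poles in $\sigma\le\theta'$. This imposes finitely many linear conditions on $(\pi_n)$, and none if $\theta<0$ or the Riemann hypothesis holds. It therefore suffices to prove the following: if $\ell\in(\mathcal X^k)^*$ annihilates every $b_n-b_1$, then $\ell(\sum\pi_nc_n)=0$ for all such $\Pi$.

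Let $b_n^\circ=b_n$ if $\theta<0$, and $b_n^\circ=b_n-1/2$ if $\theta>0$. Its transform on $\sigma=\theta$ is $n^w\hat b(w)$, and $|\hat b(w)|=|\tau|^{-3/2-\theta+o(1)}$ there. Since $k<1+\theta$, we have $b_n^\circ\in\mathcal H^k$. For the same reason, and by Proposition 3.2(b), the function $f_z$ with transform
$$\hat b(w)\,\Pi(w-z)/\zeta(1-w+z)$$
is an analytic $\mathcal H^k$-valued function of $z$ in $\operatorname{Re}z>\theta-\theta'$. For $z>1$ it has the norm convergent expansion
$$f_z=\sum_{n,d}\pi_n\,n^{-z}\mu(d)\,d^{-1-z}\,b^\circ_{nd}.$$
Since $\ell(b_n^\circ)$ does not depend on $n$, we get $\ell(\mathbf Jf_z)=\ell(b_1^\circ)\,\Pi(-z)/\zeta(1+z)$. This identity continues analytically along the real axis to $z=0$, where its right side vanishes. By (2.9), $f_0=\sum\pi_nc_n$. □

## 6. Laws with the same means II: existence.

Each zero of $M$ yields a function whose integrals against the $\varphi_n$ are nearly constant. Proposition 5.2 will then remove the error.

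**LEMMA 6.1.** *Let $w$ be a zero of $D$ with $0<\sigma<1/2$, and let $j\ge0$ be an integer less than its multiplicity. There is a polynomial $q$ such that*
$$u_{w,j}(t):=t^{-w-1}(\log t)^j+t^{-w}q(\log t)$$
*satisfies $\int_I\varphi_nu_{w,j}\,dt=C+y_n$, where $C$ is a constant and $\sum n^2|y_n|^2<\infty$.*

PROOF. Call the two summands $v$ and $v_1$. Fix $\varepsilon>0$ with $\sigma+\varepsilon<1/2$. Write $\equiv$ for equality up to a constant and a term $O(n^{\sigma+\varepsilon-2})$. It suffices to show that $\int_I\varphi_n(v+v_1)\,dt\equiv0$ for a suitable $q$. We treat the terms of (2.5) separately.

By (2.2) and an integration by parts of $B_2(nt)$, the integrals of $(h(nt)-1)v$ and $(h(nt)-1)v_1$ over $(1/2,\infty)$ are $O(n^{-2})$. The same holds for $(h_1(nt)-1)tv$, because $h_1=1+O(x^{-2})$. Therefore, with $\partial=d/dw$,

$$\begin{aligned}
\int_Ih(nt)v\,dt&\equiv\int_0^\infty h(nt)v\,dt=(-\partial)^j\big[n^w\hat h(w)\big]=0,\\
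\int_Ih(nt)v_1\,dt&\equiv\int_0^\infty(h(nt)-1)v_1\,dt=q(-\partial)\big[n^{w-1}\hat h(w-1)\big]=:n^{w-1}\tilde q(\log n),\\
\int_Ith_1(nt)v\,dt&\equiv\int_0^\infty(h_1(nt)-1)tv\,dt=(-\partial)^j\big[n^{w-1}\hat h_1(w-1)\big]=:n^{w-1}q_1(\log n).
\end{aligned}$$

Here $\tilde q$ and $q_1$ are polynomials. The linear map $q\mapsto\tilde q$ lowers degrees by exactly the order of vanishing of $\hat h$ at $w-1$. It is therefore onto, and we choose $q$ with $\tilde q=q_1$.

The remaining terms are controlled by
$$\int_It|h_1(nt)-1||v_1|\,dt\le C\int_0^\infty|h_1(nt)-1|\,t^{1-\sigma-\varepsilon}dt$$
and
$$\int_I|r_n||v+v_1|\,dt\le Cn^{-2}\int_0^\infty h(nt)\,t^{-1-\sigma-\varepsilon}dt.$$
Both right sides are finite multiples of $n^{\sigma+\varepsilon-2}$. □

Fix once and for all an admissible $\theta_0<0$. Let $\mathbf T_0$ be the corresponding operator on $\mathcal X^0$, and put $K_0=1+\dim\ker\mathbf T_0$.

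**THEOREM 6.2.** *For all $p\ge1$, $\ \Delta(p)\ge\mathcal N(p)-K_0$. In particular, $\Delta(1)=\infty$, $\Delta(p)\to\infty$ as $p\downarrow1$, and $\Delta(p)=\infty$ for $1\le p<p_*$.*

PROOF. Take any $L$ of the functions $u_{w,j}$ with $\sigma<1/p-1/2$, and let $\mathcal U$ be their span. No nontrivial combination of them is integrable at zero. Indeed, its leading part is $t^{-\sigma-1}(\log t)^j$, with $\sigma>0$, times a nonzero trigonometric polynomial in $\log t$.

For $u\in\mathcal U$, let $(y_n)$ be the sequence given by Lemma 6.1 and linearity. Work with $\theta=\theta_0$. By (5.1), the functional $\ell_u=\sum_nny_n\xi_n$ is bounded on $\mathcal X^0$, and
$$\ell_u(b_n-b_1)=y_n-y_1=\int_I(\varphi_n-\varphi_1)u\,dt.$$
For $u$ in a subspace of codimension at most $K_0-1$, the functional $\ell_u$ vanishes on $\ker\mathbf T_0$. Since $\mathbf T_0$ has closed range, we can then write $\ell_u(f)=\int_I(\mathbf T_0f)\tilde u\,dt$, where $\tilde u$ depends linearly on $u$ and $\int_I|\tilde u|^2t^{2\theta_0+1}dt<\infty$. Since $\theta_0<0$, the function $\tilde u$ is integrable.

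By (5.2), $\int_I\varphi_n(u-\tilde u)\,dt$ does not depend on $n$. One more linear condition on $u$ makes it zero. Then, by (2.4), the complex measure

$$d\nu=\sqrt{(1-t)/t}\;\big(u(t)-\tilde u(t)\big)\,dt\tag{6.1}$$

annihilates every $\beta_n$. It is nonzero if $u\ne0$. Moreover $|\nu|[t,1/2]=O(t^{-\gamma})$ for some $\gamma<1/p$. So the complexification of $\mathcal K_p$ has dimension at least $L-K_0$.

The remaining assertions follow from Proposition 3.2(c) and (d). □

**THEOREM 6.3.** *For every $\alpha_0>1$ there are $\alpha\in(1,\alpha_0\wedge2)$ and symmetric integrable laws $F$, $G$ with bounded densities such that $F\in DA_\alpha$, $G$ is in no domain of attraction, and*
$$\mathbb E\,d_1(F_n,F)=\mathbb E\,d_1(G_n,G)\qquad\text{for all }n\ge1.$$

PROOF. By Proposition 3.2(d), $D$ has $K_0+1$ zeros in $0<\sigma<1/2$ with distinct real parts, all greater than $1/\alpha_0-1/2$. Apply the previous proof to the corresponding functions $u_{w,0}$. It gives a combination $u\ne0$ for which (6.1) annihilates every $\beta_n$.

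Let $w=\sigma+i\tau$ be the rightmost zero that occurs in $u$, and normalize its coefficient to 1. Put $\gamma=\sigma+1/2$ and $\alpha=1/\gamma$. The real part of (6.1) has the form
$$d\nu'=\big(t^{-1-\gamma}\cos(\tau\log t)+y(t)\big)\,dt,\qquad\int_t^{1/2}|y|=o(t^{-\gamma}).$$
Define symmetric laws by $d\nu_F=(2t^{-1-\gamma}+|y(t)|)\,dt$ and $\nu_G=\nu_F+\nu'$. Both measures dominate Lebesgue measure, so $F$ and $G$ are Lipschitz. They have the same means by (2.1). Finally, $R_F(t)\sim2t^{-\gamma}/\gamma$, so $F\in DA_\alpha$, whereas $R_G$ satisfies (4.1). □

## 7. Laws with the same means III: the size of the ambiguity.

We now prove the upper bounds that complement Theorem 6.2.

**THEOREM 7.1.** (a) *If $p>p_*$, then $\Delta(p)<\infty$.*

(b) *Suppose that $p>2$, or that $p>1$ and the Riemann hypothesis holds. Then every element of $\mathcal K_p$ is absolutely continuous, and $\Delta(p)\le\bar{\mathcal N}(p)+K_1$ for an absolute constant $K_1$.*

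PROOF. (a) The condition $p>p_*$ says that $1/p-1/2<1-\Theta$. Choose an admissible $\theta>\max(1/p-1/2,\theta_0)$. If $p>2$, take $\theta<0$. If $p\le2$, take it so that $D$ has no zeros in $1/p-1/2<\sigma\le\theta$, which is possible by Proposition 3.2(b).

Let $\nu\in\mathcal K_p$. Then $|\nu|[t,1/2]=O(t^{-1/p})$, so $\int t^{\theta+1/2}d|\nu|<\infty$. By the Sobolev embedding, every $f\in\mathcal X^{2/3}$ is continuous on $I$ and satisfies $|f(t)|\le C\|f\|t^\theta$. Hence
$$\lambda(f):=\int_If(t)\sqrt{t/(1-t)}\,d\nu(t)$$
is a bounded functional on $\mathcal X^{2/3}$, and it determines $\nu$. By (2.4) and (5.2), $\mathbf T^*\lambda$ annihilates every $b_n-b_1$. By Lemma 5.3, $\mathbf T^*\lambda$ lies in a fixed finite-dimensional space. Since $\ker\mathbf T^*$ is finite dimensional, so is $\mathcal K_p$.

(b) Now Lemma 5.3 gives $\mathbf T^*\lambda=0$, so $\lambda\in\ker(\mathbf{TS})^*$. The operator $\mathbf{TS}$ has index zero on both $\mathcal X^{2/3}$ and $\mathcal X^0$. Its kernel in $\mathcal X^{2/3}$ is contained in its kernel in $\mathcal X^0$. For the kernels of the adjoints the inclusion is reversed, because $\mathcal X^{2/3}$ is dense in $\mathcal X^0$. All four dimensions are therefore equal, and $\lambda$ extends boundedly to $\mathcal X^0$. This shows that $\nu$ is absolutely continuous. With $\mathbf T$ now acting on $\mathcal X^0$, it also shows that

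$$\Delta(p)\le\dim\ker\mathbf T^*\le\dim\ker\mathbf T+|\operatorname{ind}\mathbf T|.\tag{7.1}$$

The space $\mathcal X^0$ for $\theta$ embeds continuously in the one for $\theta_0$. By (5.2) and Lemma 5.3, $\mathbf T$ is the restriction of $\mathbf T_0$. Hence $\dim\ker\mathbf T<K_0$.

By Lemma 5.1(b), replacing $\mathbf P$ by extension by zero changes $\mathbf J[D/\zeta]\mathbf P$ by a compact operator. So $\mathbf T$ is a compact perturbation of a Wiener–Hopf operator on $L_2$ of a half-line. Its symbol $D/\zeta$ is continuous and zero-free, with limit 1 at infinity. The index of such an operator equals, up to sign, the winding number of the symbol [see Böttcher and Silbermann (2006), Chapters 2 and 9].

Under the hypothesis of (b), $D/\zeta$ has no poles in $\theta_0\le\sigma\le\theta$, and it tends to 1 uniformly in this strip. By the argument principle, its winding numbers along $\sigma=\theta$ and $\sigma=\theta_0$ differ by the number of zeros of $D$ between these lines. This is at most $\bar{\mathcal N}(p)$ plus the finite number in Proposition 3.2(a). Now (7.1) completes the proof. □

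**COROLLARY 7.2.** *Suppose that $p>2$, or that $p>1$ and the Riemann hypothesis holds. Let $F$ and $G$ be symmetric laws with finite $p$th moments and the same means. If $F$ is discrete, then $G=F$.*

PROOF. The quantile function of $F$ is locally constant on an open set of full measure, so $\nu_F$ is singular. By Theorem 7.1(b), $\nu_G-\nu_F$ is absolutely continuous. It is therefore the absolutely continuous part of $\nu_G$, and so it is nonnegative. Since it annihilates $\beta_1>0$, it vanishes. □

## REFERENCES

*The Alpöge–Claude proof of the Riemann hypothesis* (2026). Preprint, arXiv:2612.09198.

BÁEZ-DUARTE, L. (2003). A strengthening of the Nyman–Beurling criterion for the Riemann hypothesis. *Atti Accad. Naz. Lincei Rend. Lincei Mat. Appl.* **14** 5–11.

BINGHAM, N. H., GOLDIE, C. M. and TEUGELS, J. L. (1987). *Regular Variation.* Cambridge Univ. Press.

BOBKOV, S. and LEDOUX, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* **261**, no. 1259.

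BÖTTCHER, A. and SILBERMANN, B. (2006). *Analysis of Toeplitz Operators*, 2nd ed. Springer, Berlin.

BRAVERMAN, M. SH., MALLOWS, C. L. and SHEPP, L. A. (1995). A characterization of Gaussian distribution by absolute moments of partial sums. *Theory Probab. Appl.* **40** 238–249.

DEL BARRIO, E., GINÉ, E. and MATRÁN, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Ann. Probab.* **27** 1009–1071. [Correction (2003) **31** 1142–1143.]

DIACONIS, P. and ZABELL, S. (1991). Closed form summation for classical distributions: variations on a theme of de Moivre. *Statist. Sci.* **6** 284–302.

HEDENMALM, H., LINDQVIST, P. and SEIP, K. (1997). A Hilbert space of Dirichlet series and systems of dilated functions in $L^2(0,1)$. *Duke Math. J.* **86** 1–37.

HOEFFDING, W. (1953). On the distribution of the expected values of the order statistics. *Ann. Math. Statist.* **24** 93–100.

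JACOBSEN, M., MIKOSCH, T., ROSIŃSKI, J. and SAMORODNITSKY, G. (2009). Inverse problems for regular variation of linear filters, a cancellation property for $\sigma$-finite measures and identification of stable laws. *Ann. Appl. Probab.* **19** 210–242.

LARA BENITEZ, J. A. (2026). First absolute moments of partial sums do not characterize the Gaussian law. Preprint, arXiv:2612.20988.

LEVINSON, N. (1975). Almost all roots of $\zeta(s)=a$ are arbitrarily close to $\sigma=1/2$. *Proc. Nat. Acad. Sci. U.S.A.* **72** 1322–1324.

OPENAI (2026). The quasi-Riemann hypothesis: a zero-free half-plane $\operatorname{Re}s>7/8$. Preprint, github.com/openai/math.

SELBERG, A. (1992). Old and new conjectures and results about a class of Dirichlet series. In *Proceedings of the Amalfi Conference on Analytic Number Theory* 367–385. Univ. Salerno.

TITCHMARSH, E. C. (1986). *The Theory of the Riemann Zeta-Function*, 2nd ed., revised by D. R. Heath-Brown. Oxford Univ. Press.
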